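\documentclass[11pt,letterpaper]{article}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsmath,amssymb,times,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\Dsep}{D_{sep}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\begin{center}
{\bf\LARGE Short-Range Faithfulness and Identifiability for\\[4pt] Directed Graphical Models with Feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

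\begin{abstract}
Directed cyclic graphical (DCG) models describe causal systems with feedback. Park and Raskutti proposed to identify such a model by selecting the Markovian graph that entails the maximum number of d-separation rules (MDR), and showed that this succeeds under faithfulness. In this paper we determine how much of faithfulness is needed. We call a model $t$-faithful if every d-connection carried by a moral-graph path with at most $t$ interior nodes produces a dependence. Our results for graphs on $p$ nodes are as follows: (1) the MDR assumption holds once $t\ge b/2+\frac32\log_2p$, where $b$ is the largest number of descendants and moral neighbors of a node, and the coefficient $1/2$ is optimal; (2) among graphs whose strongly connected components have at most $m$ nodes, the exact threshold is $t=\max\{1,\lfloor\min(m,p-2)/2\rfloor\}$, and from this value on the true graph has the most d-separating sets for every pair of nodes; (3) for $m\ge2$ and $p\ge4$, no method identifies the Markov equivalence class below this threshold. We also construct cyclic models that satisfy the MDR assumption although a proportion $1-o(1)$ of all possible conditional independence statements are violations of faithfulness.
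\end{abstract}

\section{Introduction}

Many scientific questions concern the direction of influence among observed variables, and directed graphical models are a standard language for them. When the variables regulate one another, directed acyclic graphical (DAG) models are too narrow and one turns to directed cyclic graphical (DCG) models \citep{Spirtes1995,RichardsonCCD}. In either case the causal Markov condition (CMC) alone does not determine the graph, even up to Markov equivalence.

The usual additional assumption is the causal faithfulness condition (CFC), which asks every d-connection to produce a conditional dependence \citep{Spirtes2000}. This is demanding, especially when weak dependences cannot be told from independences \citep{Uhler2013}. For DAGs it is enough to impose faithfulness on nodes at distance at most two \citep{Ramsey2006}. Feedback obstructs such a reduction, since two non-equivalent DCGs may differ only in a statement about two arbitrarily distant nodes \citep{RichardsonEq}.

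Park and Raskutti \cite{ParkRaskutti} took a different route. Their maximum d-separation rules (MDR) assumption states that the true graph entails more d-separation rules than any non-equivalent graph satisfying the CMC. They proved that the CFC implies the MDR assumption, and gave a four-node example in which the latter survives one violation of the CFC. The same principle, with ties allowed, was studied in \cite{Zhalama2017,Zhalama2019}. These results do not say which violations the principle tolerates, and we are not aware of an earlier general sufficient condition for it that is weaker than the CFC. The difficulty is the following. Under the CFC the rules of every competitor form a subset of the true rules, so nothing has to be counted. Without the CFC a competitor can gain some rules and lose others, and one must compare the sizes of two exponentially large families that are not nested.

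In this paper we make this comparison. We first assign a \emph{range} to each d-connection and require faithfulness only up to range $t$. We then show that the MDR assumption holds if $t\ge b/2+\frac32\log_2p$, where $p$ is the number of nodes and $b$ bounds the number of descendants and moral neighbors of a node in the true graph. Next we consider graphs whose strongly connected components have at most $m$ nodes. Here we find the exact threshold, which is $\lfloor m/2\rfloor$ for $2\le m\le p-2$, whatever the degrees. Below it, two non-equivalent graphs can meet the assumption with the same distribution. Thus counting d-separation rules needs no larger a range than identifiability itself does. Finally, we give cyclic models in which almost every d-connection fails to produce a dependence and the MDR assumption still holds.

Section~\ref{SecPrior} fixes notation and reviews earlier results. Section~\ref{SecCount} introduces short-range faithfulness and develops the counting argument. Section~\ref{SecMain} contains the main result, Theorem~\ref{ThmMain}, and Section~\ref{SecAlg} applies it to the MDR search algorithm. The examples are verified in the appendix.

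\section{Prior work on identifiability for directed graphical models}
\label{SecPrior}

All directed graphs have the same node set $V$, with $|V|=p\ge3$. They have no self-loops, and may or may not have directed cycles, including cycles of length two. For $T\subseteq V$, the set $\an_G(T)$ consists of $T$ and all its ancestors, and $T$ is \emph{ancestral} if $\an_G(T)=T$. The \emph{family} $\fa_G(v)$ consists of $v$ and its parents. Paths do not repeat nodes, and the \emph{interior} of a path is the set of its nodes other than the two ends.

A \emph{component} always means a strongly connected component. We write $\cD_m$ for the class of graphs whose components have at most $m$ nodes, so $\cD_1$ consists of the DAGs and $\cD_p$ of all graphs. A component $K$ contained in an ancestral set $A$ is \emph{terminal} in $A$ if no edge leads from $K$ to $A\setminus K$. In that case $A\setminus K$ is ancestral. A set $T\subseteq A$ satisfies $\an_G(T)=A$ if and only if it meets every terminal component of $A$.

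The \emph{moral graph} $M_G(T)$ is the undirected graph on $\an_G(T)$ in which two nodes are adjacent if both belong to $\fa_G(v)$ for some $v\in\an_G(T)$. It grows with $T$. The \emph{skeleton} $\sk(G)$ joins $x$ and $y$ if they are adjacent in $M_G(\{x,y\})$. Its edges are the real and virtual adjacencies of \cite{RichardsonEq}. By definition, one end of a skeleton edge is an ancestor of the other, and a skeleton edge between two nodes of $\an_G(T)$ is an edge of $M_G(T)$.

We use two standard facts. The first may be taken as the definition of d-separation.

\begin{theorem}[\cite{Lauritzen1990,Spirtes1995}; see also \cite{ForreMooij}]
\label{ThmKnown}
Let $G$ be a directed graph.
\begin{itemize}
\item[(a)] Nodes $j$ and $k$ are d-connected given $S\subseteq V\setminus\{j,k\}$ if and only if $M_G(S\cup\{j,k\})$ has a path from $j$ to $k$ that avoids $S$.
\item[(b)] There is a linear Gaussian structural equation model on $G$ with independent errors in which $X_j\indep X_k\mid X_S$ holds exactly when $j$ and $k$ are d-separated given $S$.
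\end{itemize}
\end{theorem}

As in \cite{ParkRaskutti}, a \emph{d-separation rule} of $G$ is a triple $(j,k,S)$, with $\{j,k\}$ unordered, such that $S$ d-separates $j$ and $k$. The set of these rules is $\Dsep(G)$. The Markov equivalence class $\cM(G)$ consists of the graphs with the same rules as $G$. We write $N_G(j,k)$ for the number of sets that d-separate $j$ and $k$, so that $|\Dsep(G)|=\sum_{\{j,k\}}N_G(j,k)$.

\subsection{Faithfulness and the MDR assumption}

Let $CI(\PP)$ be the set of triples $(j,k,S)$ with $X_j\indep X_k\mid X_S$ under $\PP$. A model $(G,\PP)$ satisfies the CMC if $\Dsep(G)\subseteq CI(\PP)$, and the CFC if equality holds.

\begin{definition}[MDR \citep{ParkRaskutti}]
A model $(G^*,\PP)$ satisfying the CMC satisfies the \emph{MDR assumption} if $|\Dsep(H)|<|\Dsep(G^*)|$ whenever $(H,\PP)$ satisfies the CMC and $H\notin\cM(G^*)$.
\end{definition}

The set of graphs that satisfy this assumption with $\PP$ is denoted by $\mathcal G_M(\PP)$. If $G^*$ and its competitors $H$ are restricted to $\cD_m$, we speak of the MDR assumption \emph{in $\cD_m$}. A model satisfying the CMC is \emph{P-minimal} if no graph satisfying the CMC entails a strict superset of its rules.

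\begin{theorem}[Theorem 4.2 in \cite{ParkRaskutti}]
\label{ThmPR}
The CFC implies the MDR assumption, with $\mathcal G_M(\PP)=\cM(G^*)$, and the MDR assumption implies P-minimality. Neither implication can be reversed.
\end{theorem}

\subsection{Other relaxations of faithfulness}

For DAGs, Ramsey, Spirtes and Zhang \cite{Ramsey2006} showed that adjacency and orientation faithfulness identify the Markov equivalence class. Raskutti and Uhler \cite{RaskuttiUhler} showed that these conditions imply the sparsest Markov representation (SMR) assumption, which minimizes the number of edges. This says nothing about the MDR assumption, since the two principles can select different DAGs \cite[Lemma 4.3]{ParkRaskutti}. Further comparisons of such assumptions, for graphs without directed cycles, appear in \cite{Lam2023,Teh2024}.

Zhalama et al.\ \cite{Zhalama2017,Zhalama2019} call the non-strict form of the MDR assumption number-of-independencies minimality, and note that it is implemented by a weighting scheme of Hyttinen, Eberhardt and J\"arvisalo \cite{Hyttinen2014}. They show that it is implied by faithfulness, also with latent confounding. They further observe that faithfulness for real and virtual adjacencies is too weak in the presence of feedback \cite{Zhalama2019}. The methods of \cite{RichardsonCCD,SemnaniRobeva} for learning DCGs are proved correct under the CFC. Harviainen, Parviainen and Sharma \cite{Harviainen2026} bound the number of erroneous independence statements, and show that some sparse DAGs tolerate none. We restrict the location of the violations and leave their number free.

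\section{Short-range faithfulness and the number of d-separation rules}
\label{SecCount}

\begin{definition}[$t$-faithfulness]
If $j$ and $k$ are d-connected given $S$ in $G$, the \emph{range} of this d-connection is the least number of interior nodes on a path from $j$ to $k$ in $M_G(S\cup\{j,k\})$ that avoids $S$. A model $(G,\PP)$ is \emph{$t$-faithful} if it satisfies the CMC and $CI(\PP)$ contains no d-connection of $G$ of range at most $t$.
\end{definition}

The CFC is the case $t=p-2$. Every moral edge joins nodes at most two edges apart, so $t$-faithfulness requires no dependence between nodes more than $2t+2$ edges apart.

For a node $v$, let $Z_G(v)$ be the set of other nodes that are descendants of $v$ or neighbors of $v$ in $M_G(V)$, and put
\[
b(G)=\max_{v\in V}|Z_G(v)|.
\]

Throughout this section we fix an integer $t\ge1$, a graph $G$ and a competitor $H$ such that
\begin{itemize}
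\item[(C1)] no d-connection of $G$ of range at most $t$ belongs to $\Dsep(H)$;
\item[(C2)] every component of $G$ has at most $2t+3$ nodes.
\end{itemize}
Condition (C1) holds whenever $(G,\PP)$ is $t$-faithful and $(H,\PP)$ satisfies the CMC. We call a component $K$ of $H$ \emph{large} if $2t+2\le|K|\le p-2$.

\subsection{Components and short paths}

The first lemma concerns a single graph. It says that a component offers two routes between its nodes and parents, which explains the factor $1/2$ in our thresholds.

\begin{lemma}
\label{LemRoutes}
Let $K$ be a component of a directed graph $F$. Let $\Gamma_K$ be the undirected graph on $\bigcup_{v\in K}\fa_F(v)$ in which two nodes are adjacent if both belong to $\fa_F(v)$ for some $v\in K$.
\begin{itemize}
\item[(a)] Any two nodes $x,y$ of $\Gamma_K$ are joined in $\Gamma_K$ by a path whose interior lies in $K$ and has at most $|K\setminus\{x,y\}|/2$ nodes.
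\item[(b)] Every edge of $\Gamma_K$ with an end in $K$ belongs to $\sk(F)$.
\item[(c)] If $K$ is terminal in an ancestral set $A$, every edge of $M_F(A)$ with an end in $K$ belongs to $\Gamma_K$. No edge of $M_F(A)$ joins two different terminal components of $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The subgraph of $\Gamma_K$ induced by $K\cup\{x,y\}$ is connected, and we may assume that $x$ and $y$ are not adjacent in it. Let $z\in K\setminus\{x,y\}$. There are directed paths from $x$ to $z$ and from $y$ to $z$ whose nodes, after the first, lie in $K$. Their penultimate nodes are parents of $z$, so they are equal or adjacent in $\Gamma_K$. Hence deleting $z$ does not separate $x$ from $y$ in this subgraph. By Menger's theorem it contains two paths from $x$ to $y$ with disjoint interiors, and we take the shorter one.

(b) If $x\in K$ and $x,y\in\fa_F(v)$ with $v\in K$, then $v\in\an_F(\{x\})$.

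(c) If $x\in K\cap\fa_F(v)$ with $v\in A$, then $v$ is $x$ or a child of $x$, so $v\in K$. Both assertions follow.
\end{proof}

\begin{lemma}
\label{LemShort}
The graphs $G$ and $H$ have the following properties.
\begin{itemize}
\item[(a)] Let $A$ be ancestral in $H$. If $x,y\in A$ are joined in $M_G(A)$ by a path with at most $t$ interior nodes, all outside $A$, then $x$ and $y$ are adjacent in $M_H(A)$. In particular, $\sk(G)\subseteq\sk(H)$.
\item[(b)] For every component $C$ of $G$ there is a unique component $K$ of $H$ such that $C\cap K$ is nonempty and is contained in every $H$-ancestral set that meets $C$.
\end{itemize}
\end{lemma}

We write $R(C)=C\cap K$ for the set in part (b).

\begin{proof}
(a) Put $S=A\setminus\{x,y\}$. Then $(x,y,S)$ is a d-connection of $G$ of range at most $t$. By (C1), $M_H(A)$ has a path from $x$ to $y$ that avoids $S$, and this path must be a single edge. For the last assertion take $A=\an_H(\{x,y\})$.

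(b) Order the components of $H$ that meet $C$ by ancestry. It suffices to show that only one of them is minimal. Suppose that $K_1\ne K_2$ are both minimal, and let $A=\an_H(K_1\cup K_2)$. Both are terminal in $A$, and $A\cap C\subseteq K_1\cup K_2$. By Lemma~\ref{LemRoutes}(a) and (C2), $M_G(A)$ has a path inside $C$ from $K_1$ to $K_2$ with at most $t$ interior nodes. Some subpath runs from $K_1$ to $K_2$ and has its interior outside $A$. By (a) its ends are adjacent in $M_H(A)$, contrary to Lemma~\ref{LemRoutes}(c).
\end{proof}

\subsection{Comparison of the counts for a pair of nodes}

A set that d-separates two nodes in $H$ need not d-separate them in $G$. We therefore re-encode the conditioning sets of both graphs so that the resulting families are nested. The re-encoding is in the spirit of compression arguments in extremal set theory \citep{Frankl1983}.

Fix distinct nodes $j,k$, and let $\cW$ be the family of subsets of $V$ that contain both. A set $U\in\cW$ is \emph{split} in an undirected graph if that graph has no path from $j$ to $k$ inside $U$. A terminal component of an ancestral set $A\in\cW$ is \emph{free} if it contains neither $j$ nor $k$.

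Let $F$ be either graph. To a conditioning set $S$ assign $A=\an_F(S\cup\{j,k\})$ and $U=A\setminus S$. This is a bijection onto the pairs $(A,U)$ such that
\begin{equation}
\label{EqStates}
A\text{ is ancestral in }F,\qquad \{j,k\}\subseteq U\subseteq A,\qquad U\text{ contains no free component of }A.
\end{equation}
By Theorem~\ref{ThmKnown}(a), $N_F(j,k)$ counts the pairs \eqref{EqStates} for which $U$ is split in $M_F(A)$. On the other hand, a set $W\in\cW$ with $W\subseteq A$ has $\an_F(W)=A$ exactly when it meets every free component of $A$. So we can pass from the pairs $(A,U)$ to the sets $W$ by trading the proper subsets of each free component for its nonempty subsets.

\paragraph{The encoding for $G$.}
Given $W\in\cW$, define $g(W)\subseteq W$ by treating each component $C$ of $G$ that is free in $\an_G(W)$ as follows. If $W\cap C=R(C)$, replace $W\cap C$ by $\emptyset$. If $W\cap C=C\ne R(C)$, replace it by $R(C)$. Otherwise leave it unchanged. Put
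\[
\cW_G=\{W\in\cW: g(W)\text{ is split in }M_G(W)\}.
\]
On each $C$ the replacement is a bijection from nonempty subsets to proper subsets. Hence $W\mapsto(\an_G(W),g(W))$ is a bijection from $\cW$ to the pairs \eqref{EqStates} for $G$, and
\begin{equation}
\label{EqNG}
N_G(j,k)=|\cW_G|.
\end{equation}

\paragraph{The encoding for $H$.}
Let $A\in\cW$ be ancestral in $H$, let $K$ be a component of $H$ that is free in $A$, and let $\emptyset\ne Y\subseteq K$. Call $Y$ \emph{light} if $|Y|\le t$ and $Y\subseteq\an_G(A\setminus K)$. If $Y$ is light, put $\delta_{A,K}(Y)=\emptyset$. Otherwise obtain $\delta_{A,K}(Y)$ from $Y$ by deleting the nodes of every component $C$ of $G$ such that
\begin{equation}
\label{EqRemove}
C\text{ is free in }\an_G\bigl((A\setminus K)\cup Y\bigr)\qquad\text{and}\qquad C\cap A\subseteq Y.
\end{equation}
Given $W\in\cW$, put $A=\an_H(W)$. Define $h(W)$ by replacing $W\cap K$ with $\delta_{A,K}(W\cap K)$ for every free component $K$ of $A$. Define $h^+(W)$ in the same way, except that the light sets $W\cap K$ are kept. Free components of $A$ are disjoint from $\an_H(\{j,k\})$, so
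\begin{equation}
\label{EqKeep}
W\cap\an_H(\{j,k\})\subseteq h(W)\subseteq h^+(W)\subseteq W.
\end{equation}
Put
\[
\cW_H=\{W\in\cW: h(W)\text{ is split in }M_H(W)\}.
\]

\begin{lemma}
\label{LemNested}
For every $W\in\cW$ we have $g(W)\subseteq h^+(W)$. If $W\in\cW_H$, then $h^+(W)$ is split in $M_G(W)$. Consequently $\cW_H\subseteq\cW_G$.
\end{lemma}

\begin{proof}
Let $A=\an_H(W)$ and $v\in W\setminus h^+(W)$. Then $v$ lies in $Y=W\cap K$ for some free component $K$ of $A$, and in a component $C$ of $G$ satisfying \eqref{EqRemove}. Since $A$ meets $C$, Lemma~\ref{LemShort}(b) gives $R(C)\subseteq C\cap A\subseteq Y\subseteq K$. It follows that $R(C)=C\cap K=C\cap W$. The set $\an_G(W)$ contains $C$ and is contained in $\an_G((A\setminus K)\cup Y)$, so $C$ is free in $\an_G(W)$. Thus $v\notin g(W)$, which proves the first assertion.

Now suppose that $M_G(W)$ has a path from $j$ to $k$ inside $h^+(W)$. Each of its edges is an edge of $M_G(A)$ between nodes of $A$, and hence an edge of $M_H(A)$ by Lemma~\ref{LemShort}(a). Consider a maximal run of consecutive nodes of the path that lie in $h^+(W)\setminus h(W)$. By Lemma~\ref{LemRoutes}(c), the run lies in a single light set $Y=W\cap K$, so it has at most $t$ nodes. The nodes $x$ and $y$ just before and after the run belong to $h(W)$ and therefore to $A\setminus K$.

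Since $Y$ is light, $W\subseteq\an_G(A\setminus K)$. The segment from $x$ to $y$ is therefore a path in $M_G(A\setminus K)$. Applying Lemma~\ref{LemShort}(a) to $A\setminus K$ shows that $x$ and $y$ are adjacent in $M_H(A\setminus K)$, and hence in $M_H(A)$. Replacing every run by such an edge gives a path from $j$ to $k$ in $M_H(A)=M_H(W)$ inside $h(W)$. So $W\notin\cW_H$.
\end{proof}

\begin{lemma}
\label{LemCount}
If $H$ has $\ell$ large components, then $N_H(j,k)\le|\cW_H|+\ell\,2^{p-2t-4}$.
\end{lemma}

\begin{proof}
Fix an $H$-ancestral set $A\in\cW$ with free components $K_1,\dots,K_q$, and a set $U_0\in\cW$ contained in $A\setminus(K_1\cup\dots\cup K_q)$. For $Y_a\subseteq K_a$, let $f(Y_1,\dots,Y_q)$ be $1$ if $U_0\cup Y_1\cup\dots\cup Y_q$ is split in $M_H(A)$, and $0$ otherwise. For $0\le a\le q$ put
\[
n_a=\sum f\bigl(\delta_{A,K_1}(Y_1),\dots,\delta_{A,K_a}(Y_a),Y_{a+1},\dots,Y_q\bigr),
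\]
where $Y_1,\dots,Y_a$ range over nonempty subsets and $Y_{a+1},\dots,Y_q$ over proper subsets. Summed over $A$ and $U_0$, the numbers $n_0$ give $N_H(j,k)$ and the numbers $n_q$ give $|\cW_H|$.

To compare $n_{a-1}$ with $n_a$, fix all summation variables except $Y_a$, and write $K=K_a$ and $\delta=\delta_{A,K}$. Let $\cF$ be the family of subsets of $K$ that give $f=1$ when used as the $a$th argument. It is closed under taking subsets. The contributions to $n_{a-1}$ and $n_a$ are
\[
\alpha=|\cF\setminus\{K\}|\qquad\text{and}\qquad\beta=|\{Y:\emptyset\ne Y\subseteq K,\ \delta(Y)\in\cF\}|.
\]
If $\cF$ is empty or contains $K$, then $\alpha=\beta$. So assume that $\emptyset\in\cF$ and $K\notin\cF$. Every nonempty member of $\cF$ is counted by $\beta$, because $\delta(Y)\subseteq Y$. Hence $\beta\ge\alpha-1$. We claim that $\beta\ge\alpha$ unless $K$ is large. For this it suffices to find one set $Y\notin\cF$ with $\delta(Y)\in\cF$.

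Suppose that $K$ is not large. As $j,k\notin K$, this means $|K|\le2t+1$. Take a path from $j$ to $k$ witnessing $K\notin\cF$. It meets $K$, since $\emptyset\in\cF$. Let $x$ precede its first node in $K$, and let $y$ follow its last. By Lemma~\ref{LemRoutes}(c), $x$ and $y$ are nodes of $\Gamma_K$. By Lemma~\ref{LemRoutes}(a), we can reroute the path between them through at most $t$ nodes of $K$. Thus there is an inclusion-minimal set $X\subseteq K$ with $X\notin\cF$, and with $1\le|X|\le t$.

If $X\subseteq\an_G(A\setminus K)$, then $X$ is light and we take $Y=X$. Otherwise choose $v\in X\setminus\an_G(A\setminus K)$. Let $C$ be a component of $G$ that is terminal in $\an_G((A\setminus K)\cup X)$ and reachable from $v$. By the choice of $v$, the component $C$ is disjoint from $A\setminus K$. It is therefore free, it meets $X$, and $C\cap A\subseteq K$. Put $Y=X\cup(C\cap K)$. Then $Y\notin\cF$, the set $Y$ is not light, and $\an_G((A\setminus K)\cup Y)=\an_G((A\setminus K)\cup X)$. Hence $C$ satisfies \eqref{EqRemove} and $\delta(Y)\subseteq X\setminus C$. By the minimality of $X$ we get $\delta(Y)\in\cF$, which proves the claim.

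For a large component $K$ we lose at most one unit for each choice of an ancestral set $A$ in which $K$ is free, of $U_0$, and of the other summation variables. A set has as many proper subsets as nonempty subsets. So the number of these choices equals the number of $W\in\cW$ such that $K\subseteq W$ and $K$ is free in $\an_H(W)$. This is at most $2^{p-2-|K|}\le2^{p-2t-4}$.
\end{proof}

\subsection{Conditions for strict inequality}

We now isolate two ways in which $H$ can lose rules, and show that if neither occurs, a competitor without large components gains none.

\begin{definition}[Defect]
The graph $H$ has a \emph{defect} at the pair $\{j,k\}$ if one of the following holds.
\begin{itemize}
\item[(i)] The nodes $j$ and $k$ are adjacent in $\sk(H)$ but not in $\sk(G)$.
\item[(ii)] We have $\sk(H)=\sk(G)$, the nodes $j$ and $k$ are not adjacent in this skeleton, and they are joined in it by a path with interior in $C\cap\an_H(\{j,k\})$, where $C$ is a component of $G$ disjoint from $\an_G(\{j,k\})$.
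\end{itemize}
\end{definition}

An undirected counterpart of case (i) of the next lemma is \cite[Lemma 1]{Harviainen2026}.

\begin{lemma}
\label{LemDefect}
If $H$ has a defect at $\{j,k\}$, then $|\cW_G\setminus\cW_H|\ge2^{p-2-b(G)}>0$ for this pair.
\end{lemma}

\begin{proof}
Let $T$ be a set disjoint from $Z_G(j)\cup\{j,k\}$. There are at least $2^{p-2-b(G)}$ such sets. For each of them we find a member of $\cW_G\setminus\cW_H$ whose part outside $Z_G(j)\cup\{j,k\}$ is $T$. Since $T$ contains no moral neighbor of $j$, a set $W$ belongs to $\cW_G$ as soon as $g(W)\subseteq T\cup\{j,k\}$ and $j,k$ are not adjacent in $M_G(W)$.

In case (i) take $W=T\cup\{j,k\}$. It is not in $\cW_H$, because $j$ and $k$ are adjacent in $M_H(W)$. Suppose that $j,k\in\fa_G(v)$ with $v\in\an_G(W)$. Then $v$ is $j$ or a child of $j$, so $v\notin\an_G(T)$. Hence $v\in\an_G(\{j,k\})$, which makes $j$ and $k$ adjacent in $\sk(G)$, a contradiction. Thus $W\in\cW_G$.

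In case (ii), $j$ has a skeleton neighbor in $C$, and this neighbor is not an ancestor of $j$ in $G$. So $C$ consists of descendants of $j$ in $G$. Put $A=\an_H(\{j,k\})$. This set meets $C$, and therefore contains $R(C)$. Consider
\[
W_1=T\cup\{j,k\}\cup R(C),\qquad W_2=T\cup\{j,k\}\cup C.
\]
We have $\an_G(W_1)=\an_G(W_2)$, and $C$ is free in this set because it has no descendant in $T\cup\{j,k\}$. Hence
\[
g(W_1)\subseteq T\cup\{j,k\},\qquad g(W_2)\subseteq g(W_1)\cup R(C).
\]
If $j,k\in\fa_G(v)$ with $v\in\an_G(W_1)$, then again $v\notin\an_G(T)$, so $v\in\an_G(A)$. Lemma~\ref{LemShort}(a) would then make $j$ and $k$ adjacent in $M_H(A)$, that is, in $\sk(H)$. This is excluded, so $W_1\in\cW_G$. By \eqref{EqKeep}, the path in (ii) lies inside $h(W_2)$, so $W_2\notin\cW_H$.

If $W_1\notin\cW_H$, then $W_1$ is the required set. Otherwise $h^+(W_1)$ is split in $M_G(W_1)=M_G(W_2)$ by Lemma~\ref{LemNested}. That lemma and \eqref{EqKeep} also give $g(W_2)\subseteq g(W_1)\cup R(C)\subseteq h^+(W_1)$. So $W_2\in\cW_G$, and $W_2$ is the required set.
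\end{proof}

\begin{lemma}
\label{LemNoDefect}
Suppose that $H$ has no defect.
\begin{itemize}
\item[(a)] Every component of $H$ has at most $b(G)+1$ nodes.
\item[(b)] If $H$ has no large component, then $\Dsep(H)\subseteq\Dsep(G)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{LemShort}(a), the two graphs have a common skeleton $\Sigma$. Each component of $H$ induces a connected subgraph of $\Sigma$. We first prove the following statement.
\begin{itemize}
\item[$(*)$] Let $\pi$ be a chordless path of $\Sigma$ from $x$ to $y$. If the interior and at least one end of $\pi$ lie in a component $K$ of $H$, then $\pi\subseteq\an_G(\{x,y\})$.
\end{itemize}
If this fails, some component $C$ of $G$ that is terminal in $\an_G(\pi)$ contains neither $x$ nor $y$. It meets $\pi$. Take a maximal run of $\pi$ inside $C$, and let $u,w$ be the nodes just before and after it. They are not adjacent in $\Sigma$, and $C$ is disjoint from $\an_G(\{u,w\})$ because it is terminal. At least one of $u,w$ lies in $K$, so the run lies in $\an_H(\{u,w\})$. This is a defect at $\{u,w\}$, which proves $(*)$.

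(a) Let $K$ be a component of $H$. Call $v\in K$ \emph{initial} if all its $G$-ancestors in $K$ belong to the $G$-component of $v$. Every node of $K$ is initial or is a $G$-descendant of an initial node. Join two initial nodes $v,v'$ by a chordless path of $\Sigma$ inside $K$. By $(*)$, the path stays in the $G$-components of $v$ and $v'$. If these were different, a skeleton edge would join them. One of $v,v'$ would then be a $G$-ancestor of the other, although both are initial. So all initial nodes lie in one component of $G$, and $K\subseteq\{v\}\cup Z_G(v)$ for any initial node $v$.

(b) We show that Lemma~\ref{LemShort}(a) holds for paths of any length. This suffices, for the following reason. If $j,k$ are d-connected given $S$ in $G$ and $A=\an_H(S\cup\{j,k\})$, then $M_G(A)$ has a path from $j$ to $k$ that avoids $S$. Its nodes in $A$, taken in order, then form a path in $M_H(A)$, so $j,k$ are d-connected given $S$ in $H$.

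Suppose the statement fails. Among all counterexamples, choose an $H$-ancestral set $A$, nodes $x,y\in A$ not adjacent in $M_H(A)$, and a path $\rho$ from $x$ to $y$ in $M_G(A)$ with interior outside $A$, so that $\rho$ is as short as possible. Its interior is nonempty. Let $K$ be minimal, in the order of ancestry, among the components of $H$ that meet this interior. Then $K$ is disjoint from $A$, meets $\an_G(A)$, and is terminal in $A'=\an_H(A\cup K)$.

The segment of $\rho$ from $x$ to its first node in $K$ is a shorter path in $M_G(A')$ with interior outside $A'$. By the choice of $\rho$, its ends are adjacent in $M_H(A')$. Thus $x$ is a node of $\Gamma_K$ by Lemma~\ref{LemRoutes}(c), and likewise so is $y$.

Since $x,y\notin K$ and $K$ is not large, $|K|\le2t+1$. Lemma~\ref{LemRoutes}(a) gives a path of $\Gamma_K$ from $x$ to $y$ with at most $t$ interior nodes, all in $K$. If it is a single edge, we insert a common child of $x$ and $y$ in $K$, using $t\ge1$. By Lemma~\ref{LemRoutes}(b), the resulting path lies in $\Sigma$. Let $\pi$ be a shortest path of $\Sigma$ from $x$ to $y$ with interior in $K$. It is chordless and has at most $t$ interior nodes. It has at least one, since $x$ and $y$ are not adjacent in $M_H(A)$. There are two cases.

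First suppose that some interior node $u$ of $\pi$ lies in $\an_G(A)$. Applying $(*)$ to the segments from $x$ to $u$ and from $u$ to $y$ gives $\pi\subseteq\an_G(A)$.

Otherwise, let $Q$ be the largest subset of $K\setminus\an_G(A)$ that is connected in $\Sigma$ and contains the interior of $\pi$. Since $K$ is connected in $\Sigma$ and meets $\an_G(A)$, some $u\in K\cap\an_G(A)$ has a neighbor in $Q$. A shortest path of $\Sigma$ from $u$ to $x$ with interior in $Q$ is chordless. By $(*)$ its interior lies in $\an_G(A)$, and is therefore empty. So $u$ is adjacent to $x$, and in the same way to $y$.

In both cases $\Sigma$ has a path from $x$ to $y$ with at most $t$ interior nodes, all in $\an_G(A)\setminus A$. This is a path in $M_G(A)$, so Lemma~\ref{LemShort}(a) makes $x$ and $y$ adjacent in $M_H(A)$, a contradiction.
\end{proof}

\section{Comparison of short-range faithfulness to the MDR assumption}
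\label{SecMain}

For $1\le m\le p$ define
\[
\tau(m,p)=\max\Bigl\{1,\ \Bigl\lfloor\frac{\min(m,p-2)}{2}\Bigr\rfloor\Bigr\}.
\]

\begin{theorem}
\label{ThmMain}
The following statements hold for DCG models.
\begin{itemize}
\item[(a)] If $(G^*,\PP)$ is $t$-faithful and
\[
t\ \ge\ \min\Bigl\{\tfrac12\,b(G^*)+\tfrac32\log_2p,\ \ \tau(p,p)\Bigr\},
\]
then $(G^*,\PP)$ satisfies the MDR assumption and $\mathcal G_M(\PP)=\cM(G^*)$.

\item[(b)] Let $G^*\in\cD_m$ and let $(G^*,\PP)$ be $\tau(m,p)$-faithful. If $H\in\cD_m$ and $(H,\PP)$ satisfies the CMC, then
\[
N_H(j,k)\le N_{G^*}(j,k)\qquad\text{for all }j\ne k,
\]
with equality for all pairs only if $H\in\cM(G^*)$. In particular, $(G^*,\PP)$ satisfies the MDR assumption in $\cD_m$.

\item[(c)] For all $p\ge3$ and $1\le m\le p$, there is a $(\tau(m,p)-1)$-faithful model $(G^*,\PP)$ with $G^*\in\cD_m$ that violates the MDR assumption in $\cD_m$. If $m\ge2$ and $p\ge4$, it can be chosen so that $b(G^*)=2\tau(m,p)+1$ and $\PP$ is Gaussian and satisfies the CFC with a graph in $\cD_m\setminus\cM(G^*)$.

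\item[(d)] For infinitely many $p$, there is a model $(G^*,\PP)$ with directed cycles that satisfies the MDR assumption, and in which a proportion $1-O((\log p)^2/p)$ of all triples $(j,k,S)$ belong to $CI(\PP)\setminus\Dsep(G^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
We write $G=G^*$ and begin with (b).
\begin{itemize}
\item[(b)] Put $t=\tau(m,p)$. Condition (C1) holds. Since $\min(m,p-2)\le2t+1$, we have $m\le2t+3$. So (C2) holds and $H$ has no large component. By Lemma~\ref{LemCount}, Lemma~\ref{LemNested} and \eqref{EqNG}, every pair satisfies
\[
N_H(j,k)\le|\cW_H|\le|\cW_G|=N_G(j,k).
\]
If equality holds for all pairs, then $H$ has no defect by Lemma~\ref{LemDefect}. Lemma~\ref{LemNoDefect}(b) gives $\Dsep(H)\subseteq\Dsep(G)$, and the two sets have the same size, so $H\in\cM(G)$.

\item[(a)] If $t\ge\tau(p,p)$, apply (b) with $m=p$. Otherwise put $b=b(G)$, so that $2^{2t}\ge2^bp^3$. Then $t\ge1$, and each component of $G$ has at most $b+1\le2t+1$ nodes. Let $H\notin\cM(G)$ satisfy the CMC with $\PP$. Conditions (C1) and (C2) hold.

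If $H$ has no defect, it has no large component by Lemma~\ref{LemNoDefect}(a). Hence $\Dsep(H)\subsetneq\Dsep(G)$ by Lemma~\ref{LemNoDefect}(b). If $H$ has a defect, we sum \eqref{EqNG} and Lemma~\ref{LemCount} over all pairs. Using Lemma~\ref{LemNested} for every pair and Lemma~\ref{LemDefect} at the defect, we obtain
\[
|\Dsep(G)|-|\Dsep(H)|\ \ge\ 2^{p-2-b}-\binom p2\,p\,2^{p-2t-4}\ \ge\ \tfrac78\cdot2^{p-2-b}\ >\ 0 .
\]
So the MDR assumption holds. The graphs that maximize the number of rules subject to the CMC are then exactly the members of $\cM(G)$, which gives $\mathcal G_M(\PP)=\cM(G)$.

\item[(c)] The examples are given in Appendix~\ref{AppSharp}.

\item[(d)] The examples are given in Appendix~\ref{AppMany}.\qedhere
\end{itemize}
\end{proof}

Part (a) strengthens the first implication of Theorem~\ref{ThmPR} in its original setting, where all directed graphs compete. Its hypothesis also yields P-minimality, by the second implication. Part (d) shows how far it reaches beyond the CFC: the true equivalence class can be the unique maximizer while explaining only a vanishing fraction of the independences of $\PP$.

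Part (b) shows that a bound on the size of the components makes the required range independent of $p$ and of the degrees. For instance, range $1$ suffices when components have at most three nodes. Since the inequality holds pair by pair, the conclusion persists if the pairs of nodes are given arbitrary positive weights. For DAGs, $1$-faithfulness implies the conditions of \cite{Ramsey2006}, so identifiability is known in that case, and the new content is the inequality between the counts.

Part (c) shows that $\tau(m,p)$ is the exact threshold for all $m$ and $p$. When $m\ge2$ and $p\ge4$, a single distribution is $(\tau(m,p)-1)$-faithful to two non-equivalent graphs in $\cD_m$, so no other principle can succeed with a smaller range. Taking $m=p$ even gives $b(G^*)=p-1$ and failure at range $(b(G^*)-3)/2$, so the coefficient $1/2$ in (a) cannot be lowered. We do not know whether the logarithmic term in (a) is needed.

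\section{Consequences for the search algorithm}
\label{SecAlg}

The MDR algorithm of \cite{ParkRaskutti} tests every triple and collects the accepted independences in a set $\widehat{CI}$. It then maximizes $|\Dsep(H)|$ subject to $\Dsep(H)\subseteq\widehat{CI}$. Our proof uses the distribution only through (C1), so it applies even if $\widehat{CI}$ is not the set of independences of any distribution.

\begin{corollary}
Suppose that $\widehat{CI}$ contains $\Dsep(G^*)$ and contains no d-connection of $G^*$ of range at most $t$.
\begin{itemize}
\item[(a)] If $t$ satisfies the bound in Theorem~\ref{ThmMain}(a), the set of maximizers is $\cM(G^*)$.
\item[(b)] If $G^*\in\cD_m$ and $t\ge\tau(m,p)$, the set of maximizers within $\cD_m$ is $\cM(G^*)\cap\cD_m$.
\end{itemize}
\end{corollary}

\begin{proof}
The graph $G^*$ is feasible, and every feasible $H$ satisfies (C1). The proofs of Theorem~\ref{ThmMain}(a) and (b) apply unchanged.
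\end{proof}

Thus the tests may miss any collection of dependences of range greater than $t$ without affecting the output. The search itself remains exhaustive.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{ThmMain} (c)}
\label{AppSharp}

Write $\tau=\tau(m,p)$. In both examples the remaining nodes are isolated in both graphs and carry independent variables. They do not affect any statement about the other nodes, so we omit them.

First suppose that $m=1$ or $p=3$, so that $\tau=1$. Let $G^*$ be $1\to2\to3$ and let $H$ be $1\to2\leftarrow3$. Let $X_1,X_3$ be independent fair bits and put $X_2=X_1+2X_3$. Then $X_1\indep X_3$ and $X_1\indep X_3\mid X_2$, so both graphs satisfy the CMC. The d-connections of $G^*$ of range $0$ concern the pairs $\{1,2\}$ and $\{2,3\}$, which are dependent given any conditioning set. Thus $(G^*,\PP)$ is $0$-faithful. The two graphs are not equivalent and have equally many rules, so the MDR assumption fails.

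Now let $m\ge2$ and $p\ge4$, so that $2\tau\le m$ and $2\tau+2\le p$. We adapt the idea of Richardson's non-locality example \cite[Section 3.6]{RichardsonEq}. Label the nodes $0,1,\dots,2\tau+1$, and let $Q$ be the undirected graph that joins $u$ and $v$ when $1\le|u-v|\le2$. Let $G^*$ be the DAG that orients each edge of $Q$ toward its larger end. Then $b(G^*)=2\tau+1$. Let $H$ be
\[
0\to1\rightleftarrows2\rightleftarrows\cdots\rightleftarrows2\tau\leftarrow2\tau+1 .
\]
Both graphs belong to $\cD_m$.

The ancestral sets of $G^*$ are the initial segments, and their moral graphs are the corresponding induced subgraphs of $Q$. Consider a shortest path of $Q$ from $j$ to $k$ that avoids $S$. Its largest node cannot be interior, since the two neighbors of that node on the path would be adjacent. So the path stays in $\an_{G^*}(\{j,k\})$. Hence d-separation in $G^*$ coincides with separation in $Q$.

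In $H$ we have $\fa_H(v)=\{v-1,v,v+1\}$ for $1\le v\le2\tau$. So $M_H(T)=Q$ whenever $T$ meets $\{1,\dots,2\tau\}$. The only triple not covered by this is $(0,2\tau+1,\emptyset)$, which is a rule of $H$. Therefore
\[
\Dsep(H)=\Dsep(G^*)\cup\{(0,2\tau+1,\emptyset)\}.
\]
The distance from $0$ to $2\tau+1$ in $Q$ is $\tau+1$, so the additional triple is a d-connection of $G^*$ of range $\tau$. By Theorem~\ref{ThmKnown}(b), there is a Gaussian distribution $\PP$ with $CI(\PP)=\Dsep(H)$. Then $(G^*,\PP)$ is $(\tau-1)$-faithful, while $H$ satisfies the CFC and has more rules than $G^*$. \qed

\subsection{Proof of Theorem~\ref{ThmMain} (d)}
\label{AppMany}

Let $w\ge4$ be even, and put $n=2^{w/2}$, $p=wn$ and $t=4w$. Arrange the nodes in layers $1,\dots,n$, each of size $w$. In $G^*$, every even layer carries a directed cycle through all its nodes, and every node of an odd layer is a parent of all nodes in the neighboring layers. There are no other edges. The set $Z_{G^*}(v)$ lies within two layers of $v$, so $b(G^*)\le5w$. Since $w\ge2\log_2w$,
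\[
\tfrac12\,b(G^*)+\tfrac32\log_2p\ \le\ \tfrac52w+\tfrac34w+\tfrac32\log_2w\ \le\ t.
\]
By Theorem~\ref{ThmMain}(a), every $t$-faithful model on $G^*$ satisfies the MDR assumption.

Put $L=2t+5$, and call a union of at most $L$ consecutive layers a \emph{window}. For each window $I$, use Theorem~\ref{ThmKnown}(b) to choose a Gaussian vector $X^I=(X^I_v)_{v\in I}$ that satisfies the CFC with the induced subgraph $G^*[I]$. Take these vectors independent of one another, and let $\PP$ be the joint distribution of the variables $X_v=(X_v^I)_{I\ni v}$. These variables are vectors. Applying a Borel isomorphism to each makes them real-valued without changing $CI(\PP)$.

Given $X_S$, the vectors $X^I$ remain independent, and $X^I$ has its conditional law given $X^I_{S\cap I}$. So $X_j$ and $X_k$ are dependent given $X_S$ if and only if some window $I$ contains $j$ and $k$ and they are d-connected given $S\cap I$ in $G^*[I]$. In that case they are also d-connected given $S$ in $G^*$, by Theorem~\ref{ThmKnown}(a). Hence the CMC holds.

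To check $t$-faithfulness, take a path from $j$ to $k$ in $M_{G^*}(S\cup\{j,k\})$ that avoids $S$ and has at most $t$ interior nodes. It spans at most $2t+3$ consecutive layers. Each of its edges comes from the family of a node $v\in\an_{G^*}(S\cup\{j,k\})$ that lies in an even layer, at most one layer away from the path. So one window $I$ contains the path and the layers of all these nodes $v$. The descendants of such a node lie in its own layer, so $v\in\an_{G^*[I]}((S\cap I)\cup\{j,k\})$. The same path therefore witnesses a d-connection in $G^*[I]$, and $X_j,X_k$ are dependent given $X_S$.

Finally, choose a triple $(j,k,S)$ uniformly at random. With probability $1-O(L/n)$, no window contains both $j$ and $k$, and then $X_j\indep X_k\mid X_S$. With probability at least $1-n2^{-w}=1-1/n$, every even layer strictly between those of $j$ and $k$ has a node in $S$, and every such odd layer has a node outside $S$. When both events occur, pick one such node from each intermediate layer. This gives a path of $G^*$ from $j$ to $k$ whose colliders lie in $S$ and whose non-colliders do not, so $j$ and $k$ are d-connected given $S$. The triple therefore belongs to $CI(\PP)\setminus\Dsep(G^*)$ with probability $1-O(w/n)=1-O((\log p)^2/p)$. \qed

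\end{document}
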